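\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newcommand{\Dat}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\priv}{{\widetilde{\theta}}}
\newcommand{\pub}{{\widehat{\theta}}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\op}{\mathit{op}}
\DeclareMathOperator{\Em}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\tMMD}{\widetilde{MMD}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Triangle Inequality and One Gaussian Integral\\
Give the Optimistic Rate for Private MMD Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
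\maketitle

\begin{abstract}
A generator can be trained privately by fitting it, in maximum mean discrepancy
(MMD), to one noisy release of the data's mean embedding. The main theorem of
\citet{dpmepf} bounds the resulting loss of accuracy, at an ``optimistic'' rate
that improves when the generator can fit the data well. Its proof solves a
quadratic inequality and combines two concentration theorems. We give a proof of
a few lines which uses no concentration theorem: the triangle inequality reduces
the problem to the length of the noise vector, and Markov's inequality with a
one-dimensional Gaussian integral bounds that length. We recover the full
finite-sample statement for every noise covariance, with smaller constants and
with one of its terms removed.
\end{abstract}

\section{INTRODUCTION}

Differential privacy (DP) charges for every access to sensitive data, which makes
iterative training expensive. One way to avoid this expense is to release a noisy
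summary of the data once, and to train a generator on the summary alone. DP-MERF
\citep{dpmerf}, DP-MEPF \citep{dpmepf} and DP-NTK \citep{dpntk} all work this
way, with a kernel mean embedding as the summary.

How much worse is the generator for having been fit to a noisy target?
\citet{dpmepf} show that, with $m$ private samples, its squared MMD to the data
exceeds the best attainable value by $\bigO_p(1/m)$, and by only $\bigO_p(1/m^2)$
if an exact fit is possible. Both rates follow from their main theorem,
Proposition 4.3, whose finite-sample form is their Proposition A.5. The same
theorem supplies the utility guarantee of DP-NTK.

We give a simpler proof of this theorem at full strength, based on two
observations. First, the algebra in the original proof is caused by comparing
\emph{squared} distances, and disappears if we square only at the end. Second,
the term of the bound involving the Frobenius norm of the noise covariance is
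unnecessary, so that the estimate $1+y\le e^y$ is precise enough to control the
noise. The tools are classical (see Section~\ref{sec:related}); our contribution
is to show that this theorem needs nothing more.

\section{BACKGROUND}

We recall the two notions involved and fix the setting.

\paragraph{Maximum Mean Discrepancy}
Let $\Phi:\mathcal X\to\R^d$ be a feature map with $\sup_x\norm{\Phi(x)}\le B$,
where $\norm{\cdot}$ is the Euclidean norm. A distribution $P$ has mean embedding
$\vmu(P)=\Em_{x\sim P}\Phi(x)$, and the MMD between $P$ and $Q$ is
$\norm{\vmu(P)-\vmu(Q)}$ \citep{gretton}. We identify a dataset with its
empirical distribution.

\paragraph{Differential privacy}
Given a private dataset $\Dat$ of size $m$, the Gaussian mechanism releases
$\vmu(\Dat)+\vn$, where $\vn\sim\mathcal N(0,\Sigma)$. DP-MEPF uses one or two
normalized moments of $D$ perceptual features, so that
\begin{equation}\label{eq:mepf}
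  d\in\{D,2D\},\qquad B\le\sqrt2,\qquad \Sigma=\frac{4\sigma^2}{m^2}I_d,
\end{equation}
with $\sigma$ determined by the privacy level $(\epsilon,\delta)$. Privacy enters
our analysis only through $\Sigma$.

\paragraph{Private and non-private minimizers}
Let $\Theta$ be any set, and attach to each $\theta\in\Theta$ a fixed dataset or
distribution $\tilde\Dat_\theta$, such as the output of a generator with
parameters $\theta$. With $\va_\theta=\vmu(\Dat)-\vmu(\tilde\Dat_\theta)$, the
non-private and private distances are
\[
  \MMD(\theta)=\norm{\va_\theta},\qquad \tMMD(\theta)=\norm{\va_\theta+\vn}.
\]
Take any $\pub\in\argmin_\theta\MMD^2(\theta)$ and
$\priv\in\argmin_\theta\tMMD^2(\theta)$, and write $M=\MMD(\pub)$ for the best
attainable distance. We want to bound the excess loss $\MMD^2(\priv)-M^2$. All
probabilities are over $\vn$.

\section{METHOD}

\textbf{Step 1: compare distances.}
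The parameter $\priv$ minimizes $\tMMD$ as well as its square. Using this between
two applications of the triangle inequality, we have for every value of $\vn$
\begin{equation}\label{eq:triangle}
  \MMD(\priv)
  \;\le\;\norm{\va_\priv+\vn}+\norm{\vn}
  \;\le\;\norm{\va_\pub+\vn}+\norm{\vn}
  \;\le\;M+2\norm{\vn}.
\end{equation}

\noindent\textbf{Step 2: bound the noise.}
The only random quantity left is $\norm{\vn}$. Markov's inequality applied to
$\norm{\vn}^2$ gives the asymptotic rates. Applied instead to
$\exp(s\norm{\vn}^2/2)$, for one explicit $s$, it gives the finite-sample bounds.

\section{THEORETICAL ANALYSIS}

We first state the rates for DP-MEPF, that is, under Equation~\ref{eq:mepf}.
Here $X=\bigO_p(A)$ means that for each $\rho\in(0,1)$ we have $X\le C_\rho A$
with probability at least $1-\rho$, where $C_\rho$ depends only on $\rho$.
Appendix~\ref{app:proofs} gives the explicit versions for general $\Sigma$, with
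complete proofs.

The first rate takes no account of how well the generator can fit the data. It
implies Proposition 4.2 of \citet{dpmepf}.

\begin{prop}\label{prop:worst}
  $\MMD^2(\priv)-M^2=\bigO_p\bigl(\frac{\sigma\sqrt D}{m}\bigr)$.
\end{prop}

The main theorem, their Proposition 4.3, improves on this when $M$ is small.

\begin{prop}\label{prop:main}
  $\MMD(\priv)-M=\bigO_p\bigl(\frac{\sigma\sqrt D}{m}\bigr)$, and hence
  \[
    \MMD^2(\priv)-M^2
    =\bigO_p\left(\frac{\sigma^2D}{m^2}+\frac{\sigma\sqrt D}{m}\,M\right).
  \]
\end{prop}

Indeed, $\Em\norm{\vn}^2=\Tr(\Sigma)\le 8\sigma^2D/m^2$, so Markov's inequality
gives $\norm{\vn}=\bigO_p(\sigma\sqrt D/m)$. The two claims are then
Equation~\ref{eq:triangle} and its square.

This also explains the optimistic rate. On the scale of the MMD itself there is
a single bound, of order $1/m$, whether or not the generator can match the data.
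The two regimes for the squared MMD are the two terms of
$(M+2\norm{\vn})^2-M^2=4M\norm{\vn}+4\norm{\vn}^2$.

\section{RELATED WORK}\label{sec:related}

The closest work is that of \citet{dpmepf}, whose proof is the only earlier one
we know; \citet{dpntk} apply the theorem without reproving it. That proof bounds
the gap between the two squared losses at $\priv$ and at $\pub$, obtains a
quadratic inequality for $\MMD(\priv)$, and estimates its larger root. It then
controls $\norm{\vn}^2$ by Lemma 1 of \citet{laurent} and $\norm{\vn}$ by Gaussian
concentration for Lipschitz functions \citep[Theorem 5.6]{blm}, and takes a union
bound. Equation~\ref{eq:triangle} replaces the first half of that argument, and
a direct calculation replaces both cited theorems and the union bound.

Equation~\ref{eq:triangle} is the standard argument for minimum distance
estimators \citep{yatracos,devroye}. For the MMD, with sampling error in place of
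privacy noise, bounds of this form are due to \citet{briol} and \citet{cherief}.
In the privacy literature, fitting to noisy statistics by least squares is known
as the projection mechanism \citep{nikolov}, and our worst-case bound uses the
expansion of the square familiar from its analysis.

The tail bound for $\norm{\vn}$ in Proposition~\ref{prop:noise} is also well
known, being a consequence of either concentration theorem above. One could
therefore finish from Equation~\ref{eq:triangle} by citation, but each theorem
does more work than is needed here. The Lipschitz inequality is usually derived
from a logarithmic Sobolev or isoperimetric inequality. The bound of
\citet{laurent} rests on a second-order estimate of a centered log-moment
generating function, which is where the Frobenius norm arises; see \citet{hsu}
for that calculation. We use the same Chernoff method, but stop at first order.
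The scalar estimate we use, with a similar choice of parameter, appears in
\citet[proof of Theorem 3]{liu}. They treat sub-Gaussian vectors with a scalar
variance proxy, and reach their moment bound through spherical averages and
Bessel functions.

\section{DISCUSSION}

The optimistic rate expresses a simple fact: moving the target by $\vn$ costs a
nearest-point rule at most $2\norm{\vn}$ in distance. Since Step 1 uses nothing
about the law of $\vn$, any other additive mechanism gets a guarantee from a tail
bound on its noise. Inexact training is also covered: if $\priv$ minimizes
$\tMMD$ only to within $\eta$, the right side of Equation~\ref{eq:triangle} grows
by $\eta$. Appendix~\ref{app:tight} shows that the constants in our bound on the
MMD cannot be lowered for arbitrary generator classes.

\appendix
\bigskip
\begin{center}{\LARGE\textbf{Supplementary Material}}\end{center}

\section{Proofs}\label{app:proofs}

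From now on $\Sigma$ is any positive semi-definite matrix. Fix $\rho\in(0,1)$,
and set
\[
  r=\sqrt{\Tr(\Sigma)}+\sqrt{2\norm{\Sigma}_\op\log\tfrac1\rho}.
\]
Under Equation~\ref{eq:mepf} this is
$r=\frac{2\sigma}{m}\bigl(\sqrt d+\sqrt{2\log(1/\rho)}\bigr)$, so
Propositions~\ref{prop:worst-full} and~\ref{prop:main-full} contain
Propositions~\ref{prop:worst} and~\ref{prop:main}. Both hold on the event
$\norm{\vn}\le r$, for all choices of minimizers at once. The main theorem is
Proposition~\ref{prop:main-full}; it uses only Equation~\ref{eq:triangle} and
Proposition~\ref{prop:noise}.

\subsection{High-probability bound on the noise}

\begin{prop}\label{prop:noise}
  If $\vn\sim\mathcal N(0,\Sigma)$, then $\Pr(\norm{\vn}>r)\le\rho$.
\end{prop}
\begin{proof}
We may assume $\Sigma\ne0$. Let $\lambda_i$ be its eigenvalues, $\lambda$ the
largest of them, and $\tau=\sqrt{\Tr(\Sigma)}<r$. Define $s>0$ by
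$1-s\lambda=\tau/r$. In an orthonormal eigenbasis of $\Sigma$, the coordinates of
$\vn$ are independent $\mathcal N(0,\lambda_i)$ variables. The Gaussian integral
in each coordinate, followed by $\frac1{1-x}=1+\frac{x}{1-x}\le e^{x/(1-x)}$,
gives
\[
  \Em e^{s\norm{\vn}^2/2}
  =\prod_i(1-s\lambda_i)^{-1/2}
  \le\exp\Bigl(\sum_i\frac{s\lambda_i}{2(1-s\lambda)}\Bigr)
  =e^{sr\tau/2}.
\]
Since $sr=(r-\tau)/\lambda$, Markov's inequality yields
\[
  \Pr(\norm{\vn}>r)\le e^{-sr(r-\tau)/2}=e^{-(r-\tau)^2/(2\lambda)}=\rho.\qedhere
\]
\end{proof}

\subsection{Excess loss: the worst-case bound}

\begin{prop}\label{prop:worst-full}
  With probability at least $1-\rho$, we have $\MMD^2(\priv)-M^2\le4Br$.
\end{prop}
\begin{proof}
Expanding $\norm{\va_\priv+\vn}^2\le\norm{\va_\pub+\vn}^2$ gives
\[
  \MMD^2(\priv)-M^2
  \le2\,\vn^\top\bigl(\vmu(\tilde\Dat_\priv)-\vmu(\tilde\Dat_\pub)\bigr)
  \le4B\norm{\vn}.
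\]
Now apply Proposition~\ref{prop:noise}.
\end{proof}

This implies Proposition A.4 of \citet{dpmepf}, whose bound is
$8B\sqrt{\Tr(\Sigma)}+8B\sqrt{\norm{\Sigma}_\op\log(2/\rho)}$ plus nonnegative
terms.

\subsection{Excess loss: the ``optimistic'' bound}

\begin{prop}\label{prop:main-full}
  With probability at least $1-\rho$, we have $\MMD(\priv)\le M+2r$ and
  \begin{equation}\label{eq:ours}
    \MMD^2(\priv)-M^2
    \le 4M\Bigl(\sqrt{\Tr(\Sigma)}+\sqrt{2\norm{\Sigma}_\op\log\tfrac1\rho}\Bigr)
       +8\Tr(\Sigma)+16\norm{\Sigma}_\op\log\tfrac1\rho.
  \end{equation}
\end{prop}
\begin{proof}
Equation~\ref{eq:triangle} and Proposition~\ref{prop:noise} give the first claim.
Squaring it gives $\MMD^2(\priv)-M^2\le4Mr+4r^2$, and we bound $r^2$ using
$(x+y)^2\le2x^2+2y^2$.
\end{proof}

Under the same hypotheses and with the same probability, Proposition A.5 of
\citet{dpmepf} bounds the excess loss, after regrouping its terms, by
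\[
  4M\Bigl(\sqrt{\Tr(\Sigma)}+\sqrt{2\norm{\Sigma}_\op\log\tfrac2\rho}\Bigr)
  +9\Tr(\Sigma)+18\norm{\Sigma}_\op\log\tfrac2\rho
  +18\norm{\Sigma}_F\sqrt{\log\tfrac2\rho}.
\]
Each term of Equation~\ref{eq:ours} is at most the corresponding term here, and
the last term is not needed. Their theorem therefore follows in full. As
$\norm{\Sigma}_\op\le\Tr(\Sigma)$, so does its asymptotic form
$\bigO_p\bigl(\Tr(\Sigma)+M\sqrt{\Tr(\Sigma)}\bigr)$.

\subsection{Tightness of the reduction}\label{app:tight}

Finally, we check that Step 1 loses nothing: any guarantee of the form
$\MMD(\priv)\le M+2c$ for all generator classes is itself a tail bound on
$\norm{\vn}$.

\begin{prop}
  Fix $\Sigma$, $\rho$ and $c\ge0$. The inequality $\MMD(\priv)\le M+2c$ holds
  with probability at least $1-\rho$ for every bounded feature map, dataset and
  generator class if and only if $\Pr(\norm{\vn}>c)\le\rho$.
\end{prop}
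\begin{proof}
Sufficiency is Equation~\ref{eq:triangle}. For necessity, take $h>c$ and let
$\Phi$ be the identity on the closed ball of radius $2h$ about $0$. Put all of
$\Dat$ at $0$, let $\Theta=\{0\}\cup\{\theta:\norm{\theta}=2h\}$, and let
$\tilde\Dat_\theta=\{\theta\}$, so that $M=0$. If $\norm{\vn}>h$, the distance
from $\vn$ to the sphere is $\bigl|\norm{\vn}-2h\bigr|<\norm{\vn}$. Then $\priv$
lies on the sphere, and $\MMD(\priv)=2h>2c$. Hence $\Pr(\norm{\vn}>h)\le\rho$,
and we let $h\downarrow c$.
\end{proof}

In particular, neither coefficient in $r$ can be lowered in the bound $M+2r$.
For $\Sigma=I_d/d$ and fixed $\rho$, as $d\to\infty$ we have
$\norm{\vn}\to1=\sqrt{\Tr(\Sigma)}$ in probability, while the second term of $r$
vanishes. For $d=1$ and $\Sigma=1$, the $(1-\rho)$-quantile of $\norm{\vn}$ is
asymptotic to $\sqrt{2\log(1/\rho)}$ as $\rho\to0$.

\end{document}
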